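# Convex interpolation and sharp strict outer Γ-convexity of perturbed continuous functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a continuous function on a convex subset $D$ of a real normed space. We consider all perturbations $p$ with $p(x)-p(y)\le d(x,y)$, where $d$ is continuous and satisfies the strict triangle inequality. Such perturbations may be unbounded and nowhere continuous. We determine the least balanced set $\Gamma$ for which every $f+p$ is strictly outer $\Gamma$-convex. The same set yields a stronger property: each polytope in $D$ has a finite subdivision on which $f+p$ has a convex piecewise affine interpolant, with any two vertices of a cell differing by an element of $\Gamma$. This extends and strengthens the theorem of Phu and Pho on boundedly perturbed strictly convex quadratic functions. For convex $f$ and bounded $p$, the least set contains $8/9$ times the set given by the midpoint convexity modulus, and this factor is sharp. For strictly convex quadratic $f$, we obtain explicit formulas for sums of bounded and Hölder perturbations and for relative errors. Consequences for global minimal solutions and their stability are derived.

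**Keywords:** Generalized convexity; Outer Γ-convexity; Unbounded perturbation; Convex interpolation; Global minimizer; Stability

**AMS Subject Classification:** 52A01, 26B25, 90C26, 90C31

## 1. Introduction

Let $D$ be a nonempty convex subset of a real normed space $X$, and let $f:D\to\mathbb R$ be continuous. We consider the problem

$$(\tilde P)\qquad \text{minimize } \tilde f(x):=f(x)+p(x)\quad\text{subject to } x\in D,$$

where all that is known about $p:D\to\mathbb R$ is

$$p(x)-p(y)\le d(x,y)\quad\text{for all }x,y\in D. \tag{1.1}$$

Here $d:D\times D\to\mathbb R$ is a given continuous function with

$$d(x,z)<d(x,y)+d(y,z)\quad\text{for all }x,y,z\in D. \tag{1.2}$$

These assumptions hold throughout the paper. A function $p$ satisfying (1.1) is called *admissible*. There are three main examples.

- If $d=2s$ with $s>0$, the admissible functions are, up to additive constants, those with $|p|\le s$.
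- If $d(x,y)=2s+K\|x-y\|^\alpha$ with $s>0$, $K\ge0$ and $0<\alpha\le1$, one may add to these any $\alpha$-Hölder function with constant $K$.
- If $d(x,y)=\rho(x)+\rho(y)$ with $\rho$ continuous and positive, every $p$ with $|p|\le\rho$ is admissible. This covers relative errors.

Let $\Gamma\subset X$ be nonempty and balanced, and write $x_\lambda:=(1-\lambda)x_0+\lambda x_1$. Following [6] and [10], $\tilde f$ is *strictly outer $\Gamma$-convex* if, whenever $x_0,x_1\in D$ and $x_0-x_1\notin\Gamma$, some closed set $\Lambda$ with $\{0,1\}\subset\Lambda\subset[0,1]$ satisfies

$$[x_0,x_1]\subset\{x_\lambda\mid\lambda\in\Lambda\}+\tfrac12\Gamma \tag{1.3}$$

and

$$\tilde f(x_\lambda)<(1-\lambda)\tilde f(x_0)+\lambda\tilde f(x_1)\quad\text{for all }\lambda\in\Lambda\setminus\{0,1\}. \tag{1.4}$$

This notion grew out of the outer $\gamma$-convexity of Phu and An [8], which concerns balls. Phu [5], [7] proved that boundedly perturbed convex functions are outer $\gamma$-convex, with a radius obtained from the midpoint convexity modulus. Phu and Pho [9], [10] treated $f(x)=x^TAx+b^Tx$ with $A$ symmetric positive definite. Their main result [10, Theorem 2.2] is that $|p|\le s$ makes $\tilde f$ strictly outer $\Gamma$-convex for

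$$\Gamma=M(2s):=\{z\in\mathbb R^n\mid z^TAz\le8s\}.$$

These theorems give sufficient conditions, require bounded perturbations, and describe $\tilde f$ on one segment at a time. A related statement about several points is due to Grelier and Raja [3, Proposition 3.5]. They show that if a function satisfies the midpoint inequality with a uniform positive margin on all chords of length at least $\varepsilon$, then its closed convex envelope, if proper, is determined at each point of the domain by the values within distance $\varepsilon$. We give a necessary and sufficient condition, allow unbounded perturbations, and construct a finite interpolant on a whole polytope. We work at the exact threshold, where no uniform margin is available.

Section 2 contains the main result. We define an explicit relation of being *neighbours* on $D$, and denote by $M(f,d)$ the balanced hull of the differences of neighbours. Theorem 2.5 shows that, on every polytope in $D$, the function $\tilde f$ has a convex piecewise affine interpolant for which any two vertices of a cell are neighbours. Theorem 2.6 deduces that all admissible perturbations of $f$ are strictly outer $\Gamma$-convex if and only if $M(f,d)\subset\Gamma$.

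Section 3 deals with the three examples. Theorem 3.2 identifies $M(f,2s)$ for convex $f$ and shows that the midpoint modulus overestimates it by a factor of at most $9/8$, which is attained. Theorem 3.3 gives formulas for strictly convex quadratic $f$. In the setting of [10], the least set is $M(2s)\cap(D-D)$, so the gain there lies in the conclusion: Theorem 3.4 extends (1.3) and (1.4) from segments to all polytopes without enlarging $\Gamma$.

In Section 4 we prove that a point which is optimal among its neighbours is globally optimal, and that any two global infimizers are neighbours. Section 5 extends the stability estimate of [10] for quadratic $f$ to sums of bounded and Hölder perturbations.

A polytope is the convex hull of a nonempty finite set, and it counts as one of its own faces. The symbols $\operatorname{conv}$ and $\operatorname{ri}$ denote convex hull and relative interior.

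## 2. Polyhedral and outer Γ-convexity

In this section we introduce a property stronger than strict outer $\Gamma$-convexity, and find all sets $\Gamma$ for which every admissible perturbation has it.

Let $V\subset D$ be finite and nonempty. We call $S\subset V$ a *contact set* of $V$ if some affine function $\ell$ satisfies

$$\ell\le\tilde f\ \text{ on }V,\qquad \ell=\tilde f\ \text{ on }S. \tag{2.1}$$

Let $\varphi_V$ be the greatest convex function on $\operatorname{conv}V$ which does not exceed $\tilde f$ on $V$. It is piecewise affine. The maximal polytopes on which it is affine are called *cells*, and they form a regular subdivision of $\operatorname{conv}V$ (see [2]). Their vertices are called *nodes*. The nodes belong to $V$, include the vertices of $\operatorname{conv}V$, and correspond to the extreme points of the epigraph of $\varphi_V$. Moreover, $\varphi_V=\tilde f$ at the nodes, and the vertices of each cell form a contact set.

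We say that $\tilde f$ is *polyhedrally $\Gamma$-convex* if every nonempty finite $E\subset D$ is contained in a finite $V\subset\operatorname{conv}E$ such that $S-S\subset\Gamma$ for all contact sets $S$ of $V$.

**Proposition 2.1** *For nonempty balanced $\Gamma$, every polyhedrally $\Gamma$-convex function is strictly outer $\Gamma$-convex.*

*Proof* Let $x_0-x_1\notin\Gamma$, choose $V$ for $E=\{x_0,x_1\}$, and let $\Lambda$ consist of those $\lambda$ for which $x_\lambda$ is a node. Consecutive nodes differ by an element of $\Gamma$. A point between them therefore differs from the nearer one by an element of $\frac12\Gamma$, which gives (1.3). There are at least two cells, so the convex function $\varphi_V$ is not affine. Hence it lies strictly below its chord on the open segment, which gives (1.4). □

The converse is false. Enumerate the rationals in $]0,1[$ as $q_1,q_2,\dots$, and choose $a_k\ge k$ with $a_k\min\{q_j,1-q_j\}>a_j$ for all $j<k$. Put $\tilde f(q_k)=-a_k$, and $\tilde f=0$ elsewhere on $[0,1]$. On any nondegenerate segment, the inequality in (1.4) holds at all but finitely many rational points. Thus $\tilde f$ is strictly outer $[-\gamma,\gamma]$-convex for every $\gamma>0$. However, if $V\supset\{0,1\}$ is finite, the only possible interior node is the point $q_k\in V$ of greatest index. So some cell has length at least $1/2$.

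To describe the least $\Gamma$, put

$$c(x,y):=f(x)-f(y)+d(x,y).$$

The function $c$ is continuous and satisfies (1.2). In particular, $c(x,x)>0$. Admissibility of $p$ means that

$$\tilde f(x)-\tilde f(y)\le c(x,y)\quad\text{for all }x,y\in D. \tag{2.2}$$

Define

$$\sigma(x_0,x_1):=\inf_{0<\lambda\le1}\frac{c(x_\lambda,x_0)}{\lambda}.$$

This number is finite because the numerator is positive for small $\lambda$. It is modelled on the $\varepsilon$-directional derivative of convex analysis [11, Section 23]. We call $x_0,x_1\in D$ *neighbours*, and write $x_0\sim x_1$, if

$$\sigma(x_0,x_1)+\sigma(x_1,x_0)\ge0. \tag{2.3}$$

This relation is reflexive and symmetric. Finally, let

$$M(f,d):=\{t(x_0-x_1)\mid x_0\sim x_1,\ |t|\le1\}.$$

**Proposition 2.2** *Two distinct points $x_0,x_1\in D$ are neighbours if and only if some admissible $p$ satisfies*

$$\tilde f(x_\lambda)\ge(1-\lambda)\tilde f(x_0)+\lambda\tilde f(x_1)\quad\text{for all }\lambda\in[0,1]. \tag{2.4}$$

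*Proof* From (2.2) and (2.4) we get $\sigma(x_0,x_1)\ge\tilde f(x_1)-\tilde f(x_0)$. Exchanging the two points and adding gives (2.3).

Conversely, assume (2.3), and put $a_0:=0$ and $a_1:=\sigma(x_0,x_1)$. For all $\lambda\in[0,1]$ we have

$$c(x_\lambda,x_0)\ge\lambda a_1,\qquad c(x_\lambda,x_1)\ge(1-\lambda)\sigma(x_1,x_0)\ge-(1-\lambda)a_1.$$

Hence $g(x):=\min_{i=0,1}\big(a_i+c(x,x_i)\big)$ satisfies $g(x_\lambda)\ge\lambda a_1$. Define $\tilde f(x_i):=a_i$ for $i=0,1$, and $\tilde f:=g$ elsewhere. Then (2.4) holds and $\tilde f\le g$.

If $y=x_i$, then $\tilde f(x)-\tilde f(y)\le g(x)-a_i\le c(x,y)$. For any other $y$, the triangle inequality gives $\tilde f(x)-\tilde f(y)\le g(x)-g(y)\le c(x,y)$. Thus $p:=\tilde f-f$ is admissible. □

The next lemma encloses $\tilde f$ between two continuous functions. Like the preceding proof, it uses the extension formula of McShane [4].

**Lemma 2.3** *Let $p$ be admissible and $P\subset D$ a polytope. There are continuous functions $L<U$ on $P$, with $L\le\tilde f\le U$, which have the following property. If $x_0,x_1\in P$ are not neighbours, then*

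$$(1-\lambda)L(x_0)+\lambda L(x_1)>U(x_\lambda)\quad\text{for some }\lambda\in[0,1]. \tag{2.5}$$

*Proof* By (2.2), $\tilde f$ is bounded on $P$. Put

$$U(x):=\inf_{z\in P}\big(\tilde f(z)+c(x,z)\big),\qquad L(y):=\sup_{x\in P}\big(U(x)-c(x,y)\big).$$

Both functions are continuous, since $c$ is uniformly continuous on $P\times P$. We have $\tilde f\le U$ by (2.2), and $L\le\tilde f$ because $U(x)\le\tilde f(y)+c(x,y)$.

By (1.2) and compactness, there is $\delta>0$ with $c(x,z)\le c(x,y)+c(y,z)-\delta$ on $P^3$. Adding $\tilde f(z)$ and taking the infimum over $z$ gives $U(x)-c(x,y)\le U(y)-\delta$. Hence $L\le U-\delta$.

If (2.5) fails, then for all $\lambda\in[0,1]$

$$c(x_\lambda,x_0)\ge U(x_\lambda)-L(x_0)\ge\lambda\big(L(x_1)-L(x_0)\big).$$

Thus $\sigma(x_0,x_1)\ge L(x_1)-L(x_0)$. By symmetry, $\sigma(x_1,x_0)\ge L(x_0)-L(x_1)$, so $x_0\sim x_1$. □

We shall construct $V$ by inserting points which destroy unwanted contact sets. This idea comes from Delaunay refinement [1], [12]. The difficulty here is termination, since $\tilde f$ need not be semicontinuous and the inserted points could accumulate at the relative boundary of $P$.

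The following lemma resolves this difficulty. It uses two standard facts [11, Theorems 10.2, 10.4 and 20.5]: a finite convex function on a polytope is upper semicontinuous, and it is Lipschitz on each compact subset of the relative interior.

**Lemma 2.4** *Let $U$ be continuous on a polytope $P$, and let $\kappa>0$ and $0<\eta\le1/2$. For some integer $N\ge1$, there are no points $y_0,\dots,y_N\in P$ and affine functions $\ell_0,\dots,\ell_{N-1}$ which satisfy, for all $0\le i<j\le N$,*

$$y_i\in\eta y_{i+1}+(1-\eta)P \tag{2.6}$$

*and*

$$\ell_i\le U+\tfrac1N\ \text{ on }P,\qquad \ell_i(y_i)\ge U(y_i),\qquad \ell_i(y_j)\le U(y_j)-\kappa. \tag{2.7}$$

*Proof* Suppose that such points and functions exist for every $N$. Let $\psi$ be the supremum of all affine minorants of $U$ on $P$. It is finite and convex, and $\psi\le U$. For $i<j$, write $\tau=\eta^{j-i}$. Iterating (2.6) and using the convexity of $P$, we obtain

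$$u_{ij}:=\frac{y_i-\tau y_j}{1-\tau}\in P. \tag{2.8}$$

Since $\ell_i\le\psi+1/N$ and $\ell_i(y_i)=\tau\ell_i(y_j)+(1-\tau)\ell_i(u_{ij})$, condition (2.7) gives

$$U(y_i)\le\tau\big(U(y_j)-\kappa\big)+(1-\tau)\psi(u_{ij})+\tfrac1N.$$

Let $N\to\infty$ along a diagonal subsequence on which every $y_i$ converges. As $\psi$ is upper semicontinuous, we get an infinite sequence $(y_i)_{i\ge0}$ in $P$ which satisfies, for all $i<j$, both (2.8) and

$$U(y_i)\le\tau\big(U(y_j)-\kappa\big)+(1-\tau)\psi(u_{ij}). \tag{2.9}$$

Let $\Sigma$ be the set of all such sequences. By the same semicontinuity, $\Sigma$ is closed in the product topology, and hence compact. It is also invariant under deletion of the first term. The set $Y$ of first terms is therefore nonempty and compact, and it contains every term of every sequence in $\Sigma$.

Let $G$ be a face of $P$ of least dimension which meets $Y$. Then $Y\cap G$ is a compact subset of $\operatorname{ri}G$. Choose $(y_i)\in\Sigma$ with $y_0\in G$. Since $G$ is a face, (2.8) shows that all $y_j$ and all $u_{ij}$ lie in $G$.

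Let $y^*$ be a cluster point of $(y_i)$. Then $y^*\in Y\cap G\subset\operatorname{ri}G$, so $\psi|_G$ is Lipschitz near $y^*$, with constant $C$, say. We have

$$u_{ij}-y_i=\frac{\tau}{1-\tau}(y_i-y_j),\qquad \frac{\tau}{1-\tau}\le1.$$

Consequently, whenever $y_i$ and $y_j$ are close enough to $y^*$,

$$(1-\tau)\psi(u_{ij})\le(1-\tau)U(y_i)+\tau C\|y_i-y_j\|.$$

Substituting this into (2.9) and dividing by $\tau$ yields

$$\kappa\le U(y_j)-U(y_i)+C\|y_i-y_j\|.$$

The right-hand side tends to zero as $y_i,y_j\to y^*$ with $i<j$. This contradicts $\kappa>0$. □

**Theorem 2.5** *Let $f$ and $d$ be continuous, let $d$ satisfy (1.2), and let $p$ be admissible. For every nonempty finite $E\subset D$, there is a finite set $V$ with $E\subset V\subset\operatorname{conv}E$ such that any two points of a contact set of $V$ are neighbours.*

*Proof* Put $P:=\operatorname{conv}E$, take $L$ and $U$ from Lemma 2.3, and let $\kappa:=\frac12\min_P(U-L)>0$.

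For each pair $\{x_0,x_1\}\subset P$ of non-neighbours, fix a point $w=x_\lambda$ satisfying the inequality in (2.5), and call it the *witness* of the pair. The expression $(1-\lambda)L(x_0)+\lambda L(x_1)-U(x_\lambda)$ is uniformly continuous on $P\times P\times[0,1]$, and it is at most $-2\kappa$ for $\lambda\in\{0,1\}$. Hence there is $\eta\in\,]0,1/2]$ such that $\lambda\in[\eta,1-\eta]$ for every witness. It follows that

$$w\in\eta x_i+(1-\eta)P\quad\text{for }i=0,1. \tag{2.10}$$

Take $N$ from Lemma 2.4 and put $\varepsilon:=\min\{1/N,\eta\kappa\}$. Triangulate $P$ so finely that $U$ oscillates by at most $\varepsilon$ on each simplex. Let $V_0$ consist of $E$ and the vertices of this triangulation. Then every affine $\ell$ satisfies

$$\ell\le\tilde f\ \text{ on }V_0\quad\Longrightarrow\quad\ell\le U+\varepsilon\ \text{ on }P. \tag{2.11}$$

A *bad pair* of $V_k$ is a contact set of $V_k$ consisting of two non-neighbours. Let $V_{k+1}$ be obtained from $V_k$ by adding the witnesses of all its bad pairs. Each $V_k$ is finite. Since subsets of contact sets are contact sets, it suffices to show that $V_N$ has no bad pair.

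Consider a bad pair $\{x_0,x_1\}$ of some $V_k$, with affine function $\ell$ as in (2.1) and witness $w=x_\lambda$. By (2.5),

$$\ell(w)=(1-\lambda)\tilde f(x_0)+\lambda\tilde f(x_1)>U(w)\ge\tilde f(w). \tag{2.12}$$

By (2.5) and (2.11),

$$(1-\lambda)(\tilde f-L)(x_0)+\lambda(\tilde f-L)(x_1)<\ell(w)-U(w)\le\eta\kappa.$$

Both terms on the left are nonnegative, and both weights are at least $\eta$. Thus

$$\tilde f(x_i)<L(x_i)+\kappa\le U(x_i)-\kappa\quad\text{for }i=0,1. \tag{2.13}$$

Inequality (2.12) holds for every affine function which agrees with $\tilde f$ at $x_0$ and $x_1$. So a bad pair of $V_k$ is not a contact set of $V_{k+1}$. On the other hand, a contact set of $V_{k+1}$ which lies in $V_k$ is a contact set of $V_k$. Therefore every bad pair of $V_{k+1}$ contains a point outside $V_k$, and this point is the witness of a bad pair of $V_k$.

Suppose now that $V_N$ has a bad pair $B_0$. Going backwards, we find bad pairs $B_i$ of $V_{N-i}$ for $i=0,\dots,N$, with witnesses $y_i$ and affine functions $\ell_i$, such that $y_{i+1}\in B_i$ for $i<N$.

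Condition (2.6) follows from (2.10). The first two conditions in (2.7) follow from (2.11) and (2.12). For $j>i$ we have $y_j\in B_{j-1}\subset V_{N-j+1}\subset V_{N-i}$, so (2.13) gives

$$\ell_i(y_j)\le\tilde f(y_j)\le U(y_j)-\kappa.$$

This contradicts the choice of $N$. □

We can now prove the main theorem.

**Theorem 2.6** *Let $f$ and $d$ be continuous, let $d$ satisfy (1.2), and let $\Gamma\subset X$ be nonempty and balanced. The following are equivalent:*

(a) *$M(f,d)\subset\Gamma$;*

(b) *$f+p$ is polyhedrally $\Gamma$-convex on $D$ for every admissible $p$;*

(c) *$f+p$ is strictly outer $\Gamma$-convex on $D$ for every admissible $p$.*

*Proof* Theorem 2.5 shows that (a) implies (b), and Proposition 2.1 shows that (b) implies (c).

Assume (c), and suppose that $x_0\sim x_1$ while $x_0-x_1\notin\Gamma$. Then $x_0\ne x_1$. For the perturbation given by Proposition 2.2, condition (1.4) forces $\Lambda=\{0,1\}$. Applying (1.3) to the midpoint then gives $x_0-x_1\in\Gamma$, a contradiction. So $\Gamma$ contains all differences of neighbours. As $\Gamma$ is balanced, (a) follows. □

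This section uses the continuity of $f$ and $d$ only on polytopes, so its results hold in any real vector space under that assumption. The strictness in (1.2) excludes $s=0$ in our examples. A purely Hölder perturbation is covered by taking any $s>0$.

## 3. Convex and quadratic functions

We now compute the neighbours for the examples of Section 1. Put

$$J_\lambda(x_0,x_1):=(1-\lambda)f(x_0)+\lambda f(x_1)-f(x_\lambda).$$

**Proposition 3.1** *Let $d(x,y)=\rho(x)+\rho(y)$ with $\rho$ continuous and positive. Then $x_0\sim x_1$ if and only if*

$$J_\lambda(x_0,x_1)\le\rho(x_\lambda)+(1-\lambda)\rho(x_0)+\lambda\rho(x_1)\quad\text{for all }\lambda\in[0,1]. \tag{3.1}$$

*Proof* We may assume $x_0\ne x_1$ and apply Proposition 2.2. Inequality (2.4) reads

$$J_\lambda(x_0,x_1)\le(1-\lambda)\big(p(x_\lambda)-p(x_0)\big)+\lambda\big(p(x_\lambda)-p(x_1)\big),$$

which implies (3.1) if $p$ is admissible. Conversely, if (3.1) holds, then (2.4) is satisfied by the admissible function equal to $-\rho$ at $x_0,x_1$ and to $\rho$ elsewhere. □

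The midpoint convexity modulus used in [5], [7] and [10] leads to the set

$$H:=\{x_0-x_1\mid x_0,x_1\in D,\ J_{1/2}(x_0,x_1)\le2s\},$$

or to a ball containing it. The next theorem measures how far $H$ can be from optimal.

**Theorem 3.2** *Let $f$ be continuous and convex, and let $s>0$. Then*

$$M(f,2s)=\Big\{x_0-x_1\ \Big|\ x_0,x_1\in D,\ \max_{0\le\lambda\le1}J_\lambda(x_0,x_1)\le2s\Big\} \tag{3.2}$$

*and*

$$\tfrac89H\subset M(f,2s)\subset H. \tag{3.3}$$

*The constant $8/9$ cannot be increased.*

*Proof* By convexity, $\max_\lambda J_\lambda$ does not increase on passing to a subsegment. Hence the right-hand side of (3.2) is balanced, and (3.2) follows from Proposition 3.1 with $\rho=s$. The second inclusion in (3.3) is then clear.

For the first inclusion, let $g(\lambda):=J_\lambda(x_0,x_1)/(2s)$, and assume $g(1/2)\le1$. The function $g$ is concave and vanishes at $0$ and $1$. After exchanging $x_0$ and $x_1$ if necessary, it attains its maximum in $[0,1/2]$. Concavity then gives

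$$g(t)\le2(1-t)\ \text{ on }[0,\tfrac12],\qquad g(t)\le1\ \text{ on }[\tfrac12,1].$$

For $t\in[1/9,1]$, it also gives $g(1/9)\ge g(t)/(9t)$. The gap at $x_t$ between $f$ and its chord over $[x_{1/9},x_1]$, divided by $2s$, is therefore

$$g(t)-\tfrac98(1-t)\,g(\tfrac19)\le g(t)\,\frac{9t-1}{8t}.$$

For $t\ge1/2$, the right-hand side is at most $1$. For $t\le1/2$, it is at most

$$\frac{(1-t)(9t-1)}{4t}=1-\frac{(3t-1)^2}{4t}\le1.$$

Hence $\frac89(x_0-x_1)=x_{1/9}-x_1\in M(f,2s)$.

For sharpness, take $f(x)=|x|$, $D=[-3,6]$ and $2s=3$. Then $J_{1/2}(-3,6)=3$, so $9\in H$. On a segment $[-u,v]$ with $u,v>0$, we have $\max_\lambda J_\lambda=2uv/(u+v)$, which equals $3$ for $[-2,6]$. Every segment in $D$ longer than $8$ has this form with $2<u\le3$ and $v>8-u$. For such a segment,

$$\frac{2uv}{u+v}>\frac{u(8-u)}4>3.$$

Thus $M(f,2s)=[-8,8]$. □

For the rest of this section, $X=\mathbb R^n$ carries the Euclidean norm and

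$$f(x)=x^TAx+b^Tx,\qquad |z|_A:=\sqrt{z^TAz}, \tag{3.4}$$

where $A$ is symmetric positive definite. Then $J_\lambda(x_0,x_1)=\lambda(1-\lambda)|x_0-x_1|_A^2$.

**Theorem 3.3** *Let $f$ be given by (3.4), and let $s>0$.*

(a) *If $d(x,y)=2s+K\|x-y\|^\alpha$ with $K\ge0$ and $0<\alpha\le1$, then $M(f,d)=Q\cap(D-D)$, where*

$$Q:=\{z\mid\lambda(1-\lambda)|z|_A^2\le2s+K\|\lambda z\|^\alpha\text{ for all }\lambda\in[0,1]\}. \tag{3.5}$$

*For $\alpha=1$,*

$$Q=\{z\mid |z|_A^2\le\sqrt{8s}\,|z|_A+K\|z\|\}. \tag{3.6}$$

(b) *If $d(x,y)=\rho(x)+\rho(y)$ with $\rho(x)=s+\theta|x|_A^2$ and $\theta\ge0$, then $x_0\sim x_1$ if and only if*

$$\sqrt{1+\theta}\,|x_0-x_1|_A\le\sqrt{2\rho(x_0)}+\sqrt{2\rho(x_1)}.$$

*Proof* (a) With $z=x_1-x_0$, we have

$$\sigma(x_0,x_1)=f(x_1)-f(x_0)+\inf_{0<\lambda\le1}\Big(\frac{2s+K\|\lambda z\|^\alpha}{\lambda}-(1-\lambda)|z|_A^2\Big).$$

The infimum is even in $z$, so (2.3) is equivalent to $z\in Q$. The set $D-D$ is balanced. So is $Q$, because $\lambda(1-\lambda)t^2\le\lambda t(1-\lambda t)$ for $t\in[0,1]$. This proves the first assertion.

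For $\alpha=1$, the condition $z\in Q$ says that

$$|z|_A^2-K\|z\|\le\lambda|z|_A^2+2s/\lambda\quad\text{for all }\lambda\in\,]0,1].$$

If $|z|_A\ge\sqrt{2s}$, the minimum of the right-hand side is $\sqrt{8s}\,|z|_A$. If $|z|_A<\sqrt{2s}$, then $z$ belongs to both sets (3.5) and (3.6).

(b) Since $\rho(x_\lambda)=(1-\lambda)\rho(x_0)+\lambda\rho(x_1)-\theta\lambda(1-\lambda)|z|_A^2$, condition (3.1) becomes

$$(1+\theta)|z|_A^2\le\frac{2\rho(x_0)}{\lambda}+\frac{2\rho(x_1)}{1-\lambda}\quad\text{for all }\lambda\in\,]0,1[.$$

The minimum of the right-hand side is $\big(\sqrt{2\rho(x_0)}+\sqrt{2\rho(x_1)}\big)^2$. □

For $K=0$ we have $Q=M(2s)$, so Theorems 2.6 and 3.3 contain Theorem 2.2 of [10]. Part (b) shows why Theorem 2.5 is stated in terms of neighbours. If $D=\mathbb R^n$ and $0<\theta<1$, then $M(f,d)=\mathbb R^n$, yet the neighbours of each point form a bounded set.

Under the hypotheses of [10] we can bound the radius of the cells as well as their diameter. Note that $\frac12M(2s)$ is the $|\cdot|_A$-ball of radius $\sqrt{2s}$. The proof adapts the packing argument of Chew [1].

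**Theorem 3.4** *Let $f$ be given by (3.4), let $s>0$, and suppose $|p|\le s$ on $D$. Let $E\subset D$ be finite and nonempty, and put $P:=\operatorname{conv}E$. Then there is a finite $V$ with $E\subset V\subset P$, each of whose contact sets lies in a translate of $\frac12M(2s)$. The set $W$ of its nodes contains the vertices of $P$ and satisfies*

$$P\subset W+\tfrac12M(2s). \tag{3.7}$$

*Moreover, $\tilde f(w)<\sum t_v\tilde f(v)$ whenever $w\in W$ is a convex combination $\sum t_vv$ of points of $V\setminus\{w\}$.*

*Proof* All balls refer to $|\cdot|_A$. For a convex combination $x=\sum t_vv$, a point $m$, and $h=\ell-f$ with $\ell$ affine, we have

$$\sum t_v|v-m|_A^2=\sum t_v|v-x|_A^2+|x-m|_A^2, \tag{3.8}$$

$$h(x)=\sum t_vh(v)+\sum t_v|v-x|_A^2. \tag{3.9}$$

Choose a finite $V_0$ with $E\subset V_0\subset P$ which satisfies (2.11) for $U=f+s$ and $\varepsilon=s/4$. Call $x\in P$ *low* if $p(x)<s/2$.

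Suppose that $V_k$ has a contact set whose smallest enclosing ball has radius $r_k>\sqrt{2s}$. Let $\ell_k$ be its affine function, and let $S_k$ consist of its points on the boundary of that ball. The centre $m_k$ lies in $\operatorname{conv}S_k$, since otherwise a small move towards this set would reduce the radius. By (3.8), $r_k$ is also the radius of the smallest ball containing $S_k$.

Put $h_k:=\ell_k-f$. Then $h_k=p$ on $S_k$, and (3.9) gives $h_k(m_k)\ge r_k^2-s>s$. For $v\in S_k$, it also gives

$$\tfrac54s\ge h_k\Big(\frac{m_k+v}2\Big)=\tfrac12h_k(m_k)+\tfrac12p(v)+\tfrac14r_k^2>s+\tfrac12p(v).$$

So every point of $S_k$ is low.

Let $w_k$ maximize $h_k$ on $P$, and put $V_{k+1}:=V_k\cup\{w_k\}$. Let $G_k$ be the face of $P$ with $w_k\in\operatorname{ri}G_k$. On this face, $h_k(x)=h_k(w_k)-|x-w_k|_A^2$. Since $h_k\le p$ on $V_k$, we obtain

$$|w_j-w_k|_A^2\ge r_k^2-s-p(w_j)\quad\text{if }j<k\text{ and }G_j=G_k. \tag{3.10}$$

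Assume that this process never stops. If $w_j$ is low, the right-hand side of (3.10) exceeds $s/2$. As $P$ is compact and has finitely many faces, $w_j$ is low for only finitely many $j$. Hence $\bigcup_kV_k$ contains only finitely many low points, so only finitely many sets $S_k$ occur. Therefore $\delta:=\inf_k(r_k^2-2s)>0$. The right-hand side of (3.10) is then always at least $\delta$, which contradicts compactness.

Let $V$ be the set at which the process stops. Each $x\in P$ is a convex combination $\sum t_vv$ of the vertices of a cell, and these lie in a ball of radius $\sqrt{2s}$. By (3.8), $\sum t_v|v-x|_A^2\le2s$. Thus some node $v$ has $|v-x|_A^2\le2s$, which proves (3.7). The last assertion holds because $(w,\tilde f(w))$ is an extreme point of the epigraph of $\varphi_V$, and $\varphi_V\le\tilde f$ on $V$. □

## 4. Global minimal solutions

We return to general $f$ and $d$, and extend Theorems 3.1–3.4 of [10]. For $x^*\in D$, put

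$$\underline f(x^*):=\liminf_{x\in D,\ x\to x^*}\tilde f(x),$$

where $x=x^*$ is allowed. This value is finite by (2.2). As in [10], $x^*$ is a *global infimizer* of $(\tilde P)$ if $\underline f(x^*)=\inf_D\tilde f$. Every global minimizer is a global infimizer.

**Lemma 4.1** *Let $p$ be admissible and $x^*\in D$. Replacing the value $\tilde f(x^*)$ by $\underline f(x^*)$ preserves (2.2). It changes neither $\inf_D\tilde f$ nor the value of $\underline f$ at any other point.*

*Proof* Choose $z_k\to x^*$ in $D$ with $\tilde f(z_k)\to\underline f(x^*)$. Passing to the limit in (2.2) gives

$$-c(y,x^*)\le\underline f(x^*)-\tilde f(y)\le c(x^*,y)\quad\text{for all }y\in D.$$

Together with $c(x^*,x^*)>0$, this proves the first assertion. The second holds because $\inf_D\tilde f\le\underline f(x^*)\le\tilde f(x^*)$ and only one value is changed. □

**Theorem 4.2** *Let $p$ be admissible and $x^*\in D$.*

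(a) *If $\tilde f(x^*)\le\tilde f(y)$ for all $y\sim x^*$, then $x^*$ is a global minimizer of $(\tilde P)$.*

(b) *If $\underline f(x^*)\le\tilde f(y)$ for all $y\sim x^*$, then $x^*$ is a global infimizer of $(\tilde P)$.*

*In particular, it suffices to test the points $y\in(x^*+M(f,d))\cap D$.*

*Proof* (a) Suppose that $\tilde f(x)<\tilde f(x^*)$ for some $x\in D$, and apply Theorem 2.5 to $E=\{x^*,x\}$. The node $y$ next to $x^*$ is a neighbour of $x^*$. The convexity of $\varphi_V$ gives $\tilde f(y)=\varphi_V(y)<\tilde f(x^*)$, a contradiction.

(b) Apply (a) to the function modified as in Lemma 4.1. □

**Theorem 4.3** *If $p$ is admissible, any two global infimizers of $(\tilde P)$ are neighbours. Hence their difference lies in $M(f,d)$.*

*Proof* We may assume that the two points are distinct. After applying Lemma 4.1 at each of them, both are global minimizers. Then (2.4) holds, and Proposition 2.2 gives the assertion. □

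## 5. Stability

Finally, we locate the solutions of $(\tilde P)$ when $f$ is quadratic and the perturbation may be unbounded. The case $K=0$ is Theorem 4.1 and Corollary 4.2 of [10].

**Theorem 5.1** *Let $f$, $d$ and $Q$ be as in Theorem 3.3(a), and let $p$ be admissible. If $x^*$ minimizes $f$ on $D$ and $\tilde x^*$ is a global infimizer of $(\tilde P)$, then $\tilde x^*-x^*\in\frac12Q$. For $\alpha=1$, it follows that*

$$\|\tilde x^*-x^*\|\le\sqrt{\frac{2s}{\lambda_{\min}}}+\frac{K}{2\lambda_{\min}},$$

*where $\lambda_{\min}$ is the least eigenvalue of $A$.*

*Proof* By Lemma 4.1, we may assume that $\tilde x^*$ is a global minimizer. Put $z:=\tilde x^*-x^*$. The optimality of $x^*$ gives $\nabla f(x^*)^Tz\ge0$. Hence, for $0\le\lambda\le1/2$,

$$0\le\tilde f(\tilde x^*-2\lambda z)-\tilde f(\tilde x^*)\le-\lambda(1-\lambda)|2z|_A^2+2s+K\|2\lambda z\|^\alpha.$$

So $2z$ satisfies the inequality in (3.5) for $\lambda\le1/2$. For $\lambda>1/2$, that inequality follows from the one for $1-\lambda$. Thus $2z\in Q$.

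For $\alpha=1$, formula (3.6) and $\|z\|\le|z|_A/\sqrt{\lambda_{\min}}$ give $|2z|_A\le\sqrt{8s}+K/\sqrt{\lambda_{\min}}$. Dividing by $2\sqrt{\lambda_{\min}}$ yields the stated bound. □
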